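# Optimal Control of the Nonlocal Greenshields Model with Exponential Kernel: Selection of Optimizers in the Singular Limit and Its Failure at Vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlocal traffic model with affine velocity and exponential kernel of reach $\eta$. The initial density is chosen, subject to box constraints, so that the nonlocal term at the final time is as close as possible in $L^2$ to a $BV$ target. If the optimal state of the corresponding local problem has a shock, that problem has infinitely many minimizers. We study which of them are limits of nonlocal minimizers as $\eta\to0$.

If no shock of the optimal local state has vacuum on its left, all nonlocal minimizers converge weakly\* to one explicit datum. If, in addition, the target is piecewise Lipschitz and constant near $\pm\infty$, their primitives converge locally uniformly at the rate $\eta^{1/4}\log(1/\eta)$. Strong convergence fails already for a single shock between positive constants. For a generic target in a class with one shock out of vacuum, there is no selection at all: every local minimizer is an accumulation point. The proofs rest on an explicit solution formula for the nonlocal equation.

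**Key words.** nonlocal conservation laws, optimal control, singular limit, inverse design, selection principle

**MSC codes.** 49J20, 49K20, 35L65

## 1. Introduction

For nonincreasing $V$, the nonlocal conservation law

$$\partial_tq+\partial_x\big(qV(W)\big)=0,\qquad W(t,x)=\frac1\eta\int_x^\infty e^{(x-y)/\eta}q(t,y)\,dy,\tag{1.1}$$

is well posed for bounded nonnegative data [12]. As $\eta\to0$, its solutions converge to the entropy solution of

$$\partial_tq+\partial_x\big(qV(q)\big)=0.\tag{1.2}$$

This singular limit was established in [3, 5], extended to convex kernels in [7], and freed from total variation bounds in [4, 6, 13].

It is therefore natural to approximate control problems for (1.2) by control problems for (1.1). Friedrich, Herty and Nocita [10] and Keimer, Pflug and Rodestock [14] proved, under a uniform $TV$ bound on the controls, that accumulation points of nonlocal optimizers are local optimizers. For terminal tracking this leaves much open. Once the optimal state has a shock, the local optimizers form an infinite-dimensional set [8, 15]. The experiments in [14] use $V(w)=1-w$ and box constraints only, and they produce oscillating controls that do not always settle as $\eta$ decreases. The speed of convergence of the optimizers is listed there as an open problem.

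We ask whether the optimizers converge, to what, and how fast. We take $V(w)=1-w$, a $BV$ target $q_d$ as in Assumption 2.2, and the problem

$$\min_{0\le q_0\le q_{\max}}\ \frac12\int_{\mathbb R}\big(W(T,x)-q_d(x)\big)^2dx.\tag{1.3}$$

The local problem has a unique optimal final state $q^*$. A jump of $q^*$ at $x_s$ from $q_-$ to $q_+$ determines an interval of initial positions, its *funnel* $(x_s-T+2Tq_-,\,x_s-T+2Tq_+)$. All local optimizers agree outside the funnels and put the same mass into each funnel. Let $q_0^\sharp$ be the one that packs this mass at density $q_{\max}$ against the right end of the funnel. We prove the following.

- **Selection** (Theorem 3.1). If $q_->0$ at every jump of $q^*$, all nonlocal optimizers converge weakly\* to $q_0^\sharp$. The target need not be reachable, and there may be infinitely many jumps.
- **Speed** (Theorem 4.1). If moreover $q_d$ is piecewise Lipschitz and constant near $\pm\infty$, the primitives converge locally uniformly at the rate $\eta^{1/4}\log(1/\eta)$.
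- **Oscillation** (Theorem 5.1). In the setting of Theorem 3.1, if $0<q_0^\sharp<q_{\max}$ just left of some funnel, the convergence is not strong and the total variation of the optimizers tends to infinity.
- **Vacuum** (Theorem 5.2). For a generic reachable target that jumps out of vacuum and is otherwise $C^1$, every local optimizer is an accumulation point.

Under the assumptions of Theorem 4.1, the selection is invisible at every algebraic order of the cost (Remark 4.2). We obtain it from an exact optimality condition instead. In mass coordinates and a moving frame, the vehicle positions solve $\eta\xi_{tm}=1+\xi_t\xi_m$. This is an equation of the type that Thomas [17] linearized by a logarithmic substitution, as Hopf [11] later did for Burgers' equation. It yields a closed formula for all solutions (Theorem 2.5), which we have not seen stated for (1.1).

All results are restricted to the exponential kernel, affine velocity and the objective (1.3), without a $TV$ constraint. We do not claim that the exponent $1/4$ is optimal.

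## 2. Solution formula, existence of optimizers and optimality conditions

**Definition 2.1 (the optimal control problems considered).** Let $\mathcal Q=\{q_0\in L^\infty(\mathbb R):0\le q_0\le q_{\max}\}$, with its compact metrizable weak\* topology. Let $Sq_0$ be the entropy solution of (1.2) at time $T$. Nonlocal and local optimizers are the minimizers over $\mathcal Q$ of

$$J_\eta(q_0)=\tfrac12\|W(T,\cdot)-q_d\|_{L^2(\mathbb R)}^2\quad\text{and}\quad J_0(q_0)=\tfrac12\|Sq_0-q_d\|^2_{L^2(\mathbb R)}.$$

**Assumption 2.2 (velocity and target).** Throughout, $V(w)=1-w$. The target $q_d$ has finite total variation, its limits $c_\pm$ at $\pm\infty$ lie in $[0,q_{\max})$, and $q_d-c_\pm\in L^2(\mathbb R_\pm)$.

**Remark 2.3 (normalization).** Replace $q$ by $Tq(Tt,x+Tt)$ and $q_d$ by $Tq_d(\cdot+T)$. Then

$$T=1,\qquad V(w)=-w,\qquad 0\le q_0\le\bar q:=Tq_{\max}.$$

We use these variables from now on. The parameter $\eta$ is small, $\varepsilon:=\eta\log(1/\eta)$, and $c,C$ denote positive constants independent of $\eta$.

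**Theorem 2.4 (known properties; [12], [4, Theorems 2.1 and 2.7]).** *For $q_0\in\mathcal Q$, equation (1.1) has a unique weak solution, and $0\le q\le\bar q$. The term $W$ is Lipschitz, and $\partial_xW\ge-1/t$. The density $q(t,\cdot)$ is the push-forward of $q_0$ under the flow $\partial_t\xi=-W(t,\xi)$, $\xi(0,y)=y$.*

When the time argument is omitted, $q,W,\xi$ are taken at $t=1$. Let $y(x)$ be the inverse of $\xi$, and let $u_0$ be a primitive of $q_0$. Put $u(x)=u_0(y(x))$ and $U=u+\eta W$. Then

$$u'=q,\quad \eta W'=W-q,\quad U'=W,\quad -1\le W'\le\bar q/\eta,\quad x\le y(x)\le x+\bar q.\tag{2.1}$$

With the modified Bessel function $I_0$, define

$$B(M)=I_0\big(2\sqrt M/\eta\big)=\sum_{n\ge0}\frac{M^n}{\eta^{2n}n!^2},\qquad B_1(M)=\int_0^MB.$$

We use the standard bounds $ce^r/(1+r)\le I_0(r)\le e^r$ and $I_0'\le I_0$.

**Theorem 2.5 (solution formula).** *For every $q_0\in\mathcal Q$,*

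$$e^{-\xi(y)/\eta}=\frac1\eta\int_y^\infty e^{-z/\eta}B\big(u_0(z)-u_0(y)\big)\,dz.\tag{2.2}$$

*Hence*

$$k(x,z):=\eta^{-1}e^{(x-z)/\eta}B\big(u_0(z)-u(x)\big)\mathbf 1_{\{z\ge y(x)\}}$$

*is a probability density in $z$. Moreover,*

$$W(x)=\frac1{\eta^2}\int_{y(x)}^\infty e^{(x-z)/\eta}B_1\big(u_0(z)-u(x)\big)\,dz=\int k(x,z)q_0(z)\,dz,\tag{2.3}$$

*and the map $q_0\mapsto W$ is injective.*

*Proof.* Set $\phi(t,y)=e^{-\xi(t,y)/\eta}$ and $A\phi(y)=\int_y^\infty\phi\,q_0$. The push-forward property gives $\eta W(t,\xi)\phi=A\phi$. Therefore $\phi$ solves the *linear* equation

$$\partial_t\phi=\eta^{-2}A\phi.$$

The operator $A$ is bounded for the norm $\sup_ye^{y/\eta}|\phi(y)|$, so $\phi(1)=\exp(\eta^{-2}A)\phi(0)$. By induction and Fubini's theorem,

$$A^n\phi(0)(y)=\frac1\eta\int_y^\infty e^{-z/\eta}\frac{(u_0(z)-u_0(y))^n}{n!}\,dz.$$

Summing the series for $\phi(1)$ and $A\phi(1)$ gives (2.2) and the first identity in (2.3). The second follows by integration by parts.

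Finally, $W$ determines $q=W-\eta W'$. If we label vehicles by their final positions, $\phi$ solves the same linear equation with $q$ in place of $q_0$ and with known final value. This determines the flow, and hence $q_0$. ∎

On the support of $k$ we have $0\le u_0(z)-u(x)\le\bar q(z-x)$. Thus

$$k(x,z)=0\ \text{ for }z<x,\qquad k(x,z)\le\eta^{-1}e^{-(z-x)/(2\eta)}\ \text{ for }z\ge x+16\bar q.\tag{2.4}$$

We next recall the local theory [1, 8, 9]. By the Hopf–Lax formula,

$$Sq_0=v',\qquad v(x)=\max_z\big(u_0(z)-\tfrac14(z-x)^2\big).$$

The range of $S$ is $\mathcal R=\{w:0\le w\le\bar q,\ w'\ge-\frac12\}$. A preimage of $w=v'$ is given by $u_0(z)=\min_x(v(x)+\frac14(z-x)^2)$. The preimages of $w$ are exactly those $q_0\in\mathcal Q$ with a primitive satisfying

$$u_0(z)\le v(x)+\tfrac14(z-x)^2\ \text{ for all }x,z,\quad\text{with equality for }z=x+2w(x\pm).\tag{2.5}$$

Equality can hold only for $z\in[x+2w(x-),\,x+2w(x+)]$. At a jump of $w$, the interior of this interval is the funnel. The equalities in (2.5) fix $u_0$ outside the funnels.

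**Definition 2.6 (the optimal state and the datum $q_0^\sharp$).** Let $q^*$ be the $L^2$ projection of $q_d$ onto $\mathcal R$, and let $v^*$ be a primitive of $q^*$. The local optimizers are the preimages of $q^*$. Take any of them and, on each funnel $(z_-,z_+)$, replace its primitive by

$$u_0^\sharp(z)=\max\{u_0(z_-),\ u_0(z_+)-\bar q(z_+-z)\}.$$

The result does not depend on the choice and satisfies (2.5). We set $q_0^\sharp=(u_0^\sharp)'$.

**Lemma 2.7 (comparison with the Hopf–Lax formula).** *We have $|u-v|+|U-v|\le C\varepsilon$, uniformly in $x$ and $q_0\in\mathcal Q$.*

*Proof.* Suppose $D=u(x)-v(x)>0$. With $r=z-x$, on the support of $k$ we have $2\sqrt{u_0(z)-u(x)}\le r-2D/r$. Thus

$$k(x,z)\le\eta^{-1}e^{-D/(8\bar q\eta)}\quad\text{for }z\le x+16\bar q.\tag{2.6}$$

Together with (2.4) and $\int k\,dz=1$, this gives $D\le C\varepsilon$.

Suppose $D=v(x)-u(x)>0$. Let $z_*=x+2p$, with $0\le p\le\bar q$, be a maximizer for $v(x)$. Then $u_0(z_*)-u(x)=p^2+D\le2\bar q^2$, and

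$$1\ge\int_{z_*}^\infty k\,dz\ge e^{-2p/\eta}B(p^2+D).$$

The lower bound for $I_0$ gives $D\le C\varepsilon$. Finally, $|U-u|\le\bar q\eta$. ∎

**Lemma 2.8 (existence of optimizers and convergence of states).** *Nonlocal optimizers $q_{0,\eta}$ exist, and their costs stay bounded as $\eta\to0$. Their weak\* accumulation points are local optimizers, and $W\to q^*$ in $L^2_{\rm loc}$. If $q_d$ is constant near $\pm\infty$, then on each bounded interval $I$,*

$$\|W-q^*\|_{L^2(I)}^2+\|Sq_{0,\eta}-q^*\|^2_{L^2(I)}\le C\varepsilon.\tag{2.7}$$

*Proof.* Suppose $q_0=c_\pm$ near $\pm\infty$. By (2.3) and (2.4), $W=c_+$ near $+\infty$ and $|W-c_-|\le Ce^{cx/\eta}$ near $-\infty$. Such a control has finite cost. By Theorem 2.5, weak\* convergence of controls implies pointwise convergence of $W$. So $J_\eta$ is lower semicontinuous by Fatou's lemma, and it has a minimizer.

The one-sided bounds give uniform $BV$ bounds for $W$ and $w=Sq_0$ on $I$. Integration by parts and Lemma 2.7 then give, uniformly in $q_0$,

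$$\|W-w\|^2_{L^2(I)}+\Big|\int_I(W-q_d)^2-\int_I(w-q_d)^2\Big|\le C\varepsilon.\tag{2.8}$$

Assume first that $q_d=c_\pm$ for $\pm x>R$, and put $r(x)=\frac12(R+2\bar q-|x|)_+$. Truncating $q^*$ between $\max\{0,c_\pm-r\}$ and $\min\{\bar q,c_\pm+r\}$ keeps it in $\mathcal R$ and does not increase $|q^*-q_d|$. Hence $q^*$ and $q_0^\sharp$ equal $c_\pm$ near $\pm\infty$. Testing with $q_0^\sharp$ gives $\min J_\eta\le\min J_0+C\varepsilon$.

Enlarge $I$ so that it contains $\{q^*\ne q_d\}$. For $w\in\mathcal R$, the restriction $w|_I$ extends to an element of $\mathcal R$ that equals $c_\pm$ near $\pm\infty$. The projection inequality therefore yields

$$\int_I(w-q_d)^2\ge2\min J_0+\int_I(w-q^*)^2.$$

With (2.8), this proves (2.7).

For general $q_d$, approximation of the target in $L^2$ gives $\limsup\min J_\eta\le\min J_0$. The map $S$ is continuous from $\mathcal Q$ to $L^2_{\rm loc}$, so (2.8) gives the remaining claims. ∎

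Since the costs are bounded, the optimizers satisfy

$$|u(x)-u(0)-c_-x|\le C\big(1+\sqrt{|x|}\big)\quad\text{for }x\le0.\tag{2.9}$$

Set $K(M)=0$ for $M\le0$ and

$$K(M)=\int_0^MB(M')\,e^{(M-M')/(\bar q\eta)}\,dM'\quad\text{for }M>0.$$

The next condition involves only the final state and the vehicle label $m$. It resembles the gradient condition for mixture models in [16].

**Theorem 2.9 (optimality condition).** *Let $q_0$ minimize $J_\eta$. Define the measure $\mu=d(q_d-W)$ and*

$$G(m)=\int e^{x/\eta}K\big(m-u(x)\big)\,d\mu(x).$$

*Then $G\ge0$ on the range of $u_0$, and $q_0=\bar q$ almost everywhere on $\{z:G(u_0(z))>0\}$.*

*Proof.* Let $\psi$ be Lipschitz with compact support and $q_0+\psi'\in\mathcal Q$. Put $u_0^\theta=u_0+\theta\psi$ for $0\le\theta\le1$. For fixed $x$, set

$$\Phi(\theta,y)=u_0^\theta(y)+\frac1\eta\int_y^\infty e^{(x-z)/\eta}B_1\big(u_0^\theta(z)-u_0^\theta(y)\big)\,dz.$$

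By (2.2), $\partial_y\Phi=q_0^\theta(y)\big(1-e^{(x-\xi^\theta(y))/\eta}\big)$. Hence $\Phi(\theta,\cdot)$ is minimal at $y^\theta(x)$, which depends continuously on $\theta$. By (2.3) the minimum is $U^\theta(x)$. Since $\partial_\theta\Phi$ is continuous, we may differentiate the minimum:

$$\partial_\theta U^\theta(x)=\int k^\theta(x,z)\psi(z)\,dz.\tag{2.10}$$

By (2.4) this decays exponentially in $x$. Integration by parts gives

$$J_\eta(q_0^\theta)-J_\eta(q_0)=\int(U^\theta-U)\,d\big(q_d-\tfrac12(W^\theta+W)\big).\tag{2.11}$$

As $\theta\to0$, $(W^\theta)'\to W'$ weakly\* in $L^\infty$. Dividing by $\theta$, we obtain $\int\psi g\ge0$, where

$$g(z)=\int k(x,z)\,d\mu(x)$$

is a bounded function.

Let $P'=-g$. Then $\int P\psi'\ge0$ for all such $\psi$, which implies

$$\operatorname*{ess\,sup}_{\{q_0>0\}}P\le\operatorname*{ess\,inf}_{\{q_0<\bar q\}}P.$$

The theorem is trivial if $q_0\equiv0$, and (2.9) excludes $q_0\equiv\bar q$. So we can add a constant to $P$ such that $q_0=\bar q$ on $\{P<0\}$ and $q_0=0$ on $\{P>0\}$.

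Put $N=\max\{-P,0\}$ and $E(z)=e^{(z-u_0(z)/\bar q)/\eta}$. Since $g=0$ a.e. on $\{P=0\}$, we have $\bar qN'=gq_0$ and $NE'=0$ almost everywhere. By (2.9) and $c_-<\bar q$, the function $E$ decays exponentially at $-\infty$, while $N$ grows at most linearly. With $m=u_0(z)$, Fubini's theorem gives

$$\bar q\,N(z)E(z)=\int_{-\infty}^zg\,q_0E=\eta^{-1}e^{-m/(\bar q\eta)}G(m).$$

Both claims follow. ∎

**Lemma 2.10 (properties of $K$).** *Let $b(0)=0$ and $b'(M)=\max\{M^{-1/2},1/\bar q\}$. The function $b_\eta=\eta\log K$ is increasing and concave on $(0,\infty)$, and $b_\eta(M)\le b(M)+\eta\log M$. On compact subsets of $(0,\infty)$,*

$$|b_\eta-b|\le C\varepsilon,\qquad|b_\eta'-b'|\le C\sqrt\varepsilon.$$

*Proof.* We have $B(M)=\prod_n\big(1+4M/(\eta j_{0,n})^2\big)$, where the $j_{0,n}$ are the positive Bessel zeros of order zero. So $B$ is log-concave. Then $K$ is a convolution of log-concave functions and is log-concave as well.

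Next, $b(M)=\max_{0\le M'\le M}\big(2\sqrt{M'}+(M-M')/\bar q\big)$, which gives the upper bound. Integrating over an interval of length $\eta$ ending at the maximizer gives the lower bound. The derivative estimate follows from concavity, using difference quotients with step $\sqrt\varepsilon$. ∎

## 3. Singular limit for the optimizers

**Theorem 3.1 (selection).** *Let Assumption 2.2 hold, and suppose that $q^*(x-)>0$ at every jump of $q^*$. Then, for every choice of nonlocal optimizers,*

$$q_{0,\eta}\overset{*}{\rightharpoonup}q_0^\sharp\quad\text{in }L^\infty(\mathbb R)\text{ as }\eta\to0.$$

We shall show that $G>0$ at the labels of the vehicles that start inside a funnel. Fix a jump with $0<q_-<q_+$ and translate it to $x=0$. Normalize $u(0)=v^*(0)=0$. Then $u\to v^*$ locally uniformly by Lemma 2.8. The funnel is $(2q_-,2q_+)$, and its labels are $m\in(q_-^2,q_+^2)$. Since $q^*\in\mathcal R$,

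$$v^*(x)\ge q_\pm x-x^2/4.\tag{3.1}$$

In particular $v^*(2q_+)\ge q_+^2$. So for small $\eta$, the range of $u_0$ contains any given compact set of these labels. Define

$$h_m(x)=e^{x/\eta}\frac{K(m-u(x))}{K(m)},\qquad\hat G(m)=\frac{G(m)}{K(m)}=\int h_m\,d\mu.$$

Let $j=q_d(0+)-q_d(0-)$, and introduce the nonnegative measures

$$\nu=(W'+1)\,dx,\qquad\sigma=dx+|dq_d|\big|_{\mathbb R\setminus\{0\}}.$$

The measure $\sigma$ is independent of $\eta$ and has no atom at $0$. Moreover,

$$|\mu-j\delta_0+\nu|\le\sigma.\tag{3.2}$$

**Lemma 3.2 (localization at the shock).** *There are $R,c,C>0$ with the following property. Let $s>0$, $q_-+s\le p\le q_+-s$, $m=p^2$ and $0<\ell\le R$. If $|u-v^*|\le cs|x|$ for $\ell\le|x|\le R$, then*

$$h_m(x)\le\eta^{-C}e^{-cs|x|/\eta}\quad\text{for all }|x|\ge\ell.$$

*Proof.* Take $R\ge2\bar q$ large. For $x\le-R$, the claim follows from (2.9), Lemma 2.10 and $b(M)\le\bar q+M/\bar q$. For $|x|\le R$ with $h_m(x)\ne0$,

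$$\eta\log h_m(x)\le x+b(m-u(x))-b(m)+C\varepsilon.\tag{3.3}$$

If $\ell\le x<2p$, then (3.1) gives $m-u\le(p-x/2)^2-sx/2$. Here $b=2\sqrt{\cdot}$, so the right side of (3.3) is at most $-sx/(2\bar q)+C\varepsilon$. If $x\ge\max\{\ell,2p\}$, then $v^*(x)\ge m+2ps$. For small $c$ this gives $u(x)\ge m$, so $h_m(x)=0$.

For $-R\le x<0$, put $\Theta(x)=x+b(m-v^*(x))-b(m)$. By (2.5), $v^*+(q^*)^2$ is nondecreasing, so $(q^*)^2\le q_-^2-v^*$. Hence

$$\Theta'=1-\max\big\{q^*/\sqrt{m-v^*},\ q^*/\bar q\big\}$$

is nonnegative, and it is at least $c_1s$ on a fixed left neighborhood of $0$. Thus $\Theta\le-c_2s|x|$. Replacing $v^*$ by $u$ costs at most $C|u-v^*|$, which is absorbed if $c$ is small. ∎

The next lemma shows that optimality forces a shock layer of width $O(\eta)$, located within $O(\eta)$ of the jump.

**Lemma 3.3 (width of the layer).** *For each $p\in(q_-,q_+)$ there is $L$ such that, for small $\eta$, $W\ge p$ somewhere in $[0,L\eta]$ and $W\le p$ somewhere in $[-L\eta,0]$. Moreover, uniformly for $m$ in compact subsets of $(q_-^2,q_+^2)$,*

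$$h_m(x)\le Ce^{-c|x|/\eta}\quad\text{for all }x.\tag{3.4}$$

*Proof.* Let $I=(-\delta,\delta)$ with $\delta$ small, and put $\bar h_m=e^{x/\eta}K(m-U)/K(m)$. On $I$ we have $\bar h_m\le h_m\le C_0\bar h_m$, with $C_0$ independent of $\delta$. Also,

$$\eta(\log\bar h_m)'=1-Wb_\eta'(m-U)=1-W/\sqrt m+O(\delta)+o(1).\tag{3.5}$$

Fix $p<p'<p_1<p_2<q_+$ and $\lambda=1/(2C_0)$. Let $\mathcal B$ be the union of the open intervals $I'\subset I$ with $\sigma(I')>\lambda\nu(I')$. Every compact subset of $\mathcal B$ has a finite cover by such intervals with overlap at most two. Hence $\nu(\mathcal B)\le2\sigma(I)/\lambda$, and

$$|W(\mathcal B)|\le\int_{\mathcal B}|W'|\le2\sigma(I)/\lambda+2\delta.$$

Fix $\delta$ so small that this is less than $(p_2-p_1)/3$. For small $\eta$, $W(I)$ contains $[p_1,p_2]$. So there is $x_*\in I\setminus\mathcal B$ with $W(x_*)$ in the middle third of $[p_1,p_2]$. By (3.5), for $\delta$ and $\eta$ small there is $m\in[p_1^2,p_2^2]$ with $\bar h_m'(x_*)=0$.

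Every open interval $I'\subset I$ containing $x_*$ satisfies $|I'|\le\sigma(I')\le\nu(I')$. Thus $W\le W(x_*)$ to the left of $x_*$, and $W\ge W(x_*)$ to the right. The factor $b_\eta'(m-U)$ is positive and nondecreasing in $x$. Therefore, on $I$, $\bar h_m$ increases up to $x_*$ and decreases afterward. Its nonempty strict superlevel sets are open intervals containing $x_*$, and so

$$\int_Ih_m\,d\sigma\le C_0\lambda\int_I\bar h_m\,d\nu\le\tfrac12\int_Ih_m\,d\nu.$$

By Lemma 3.2, the complement of $I$ contributes $o(1)$ to $\hat G(m)$. Now $\hat G(m)\ge0$ and (3.2) give

$$\int_Ih_m\,d\nu\le2|j|+1.$$

Let $x'\le x''$ be the first points of $[0,\delta)$ at which $W\ge p$ and $W\ge p'$, respectively. Suppose $x'>0$. Then $\nu([x',x''])\ge p'-p$, and (3.5) gives $\bar h_m\ge ce^{cx/\eta}$ on $[0,x'']$. The last display therefore forces $x'\le L\eta$. The argument on the left is the same, with $q_-<p_1<p_2<p'<p$.

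To prove (3.4), choose $p^2$ larger than all the labels considered. Since $W'\ge-1$, we have $W\ge p-\delta$ on $[L\eta,\delta]$. So (3.5) gives (3.4) on $[0,\delta]$. The interval $[-\delta,0]$ is treated likewise, and Lemma 3.2 covers $|x|\ge\delta$. ∎

**Lemma 3.4 (strict positivity).** *On each compact subset of $(q_-^2,q_+^2)$ we have $\hat G\ge c>0$ for small $\eta$.*

*Proof.* It suffices to prove this along a subsequence of any sequence $\eta\to0$. By (2.1), we may assume that

$$W(\eta\tau)\to\omega(\tau),\qquad u(\eta\tau)/\eta\to a(\tau)$$

locally uniformly, and that $u_0$ converges to the primitive $\bar u_0$ of a local optimizer. The function $\omega$ is Lipschitz and nondecreasing. By Lemma 3.3 it is not constant. By (3.4) and Lemma 2.10, locally uniformly in $m$,

$$\hat G(m)\to j-F(m^{-1/2}),\qquad F(\beta):=\int e^{\tau-\beta a(\tau)}\omega'(\tau)\,d\tau.$$

Theorem 2.9 gives $F\le j$ on $(1/q_+,1/q_-)$. If $a$ is strictly increasing, then $F$ is strictly convex. It follows that $F<j$ on this open interval, which proves the lemma.

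It remains to show that $a$ is strictly increasing. Here the assumption $q_->0$ is essential. Fix $\tau_1<\tau_2$, and let $Z=\{u_0\ge q_-^2/2\}$. By (2.5) and its equality case, $2\sqrt{\bar u_0(z)}<z$ whenever $z\ge0$ and $0\le\bar u_0(z)\le q_-^2/2$. Compactness and (2.4) therefore give $\int_Zk(\eta\tau_1,z)\,dz\to1$. Since $\eta B'/B\le M^{-1/2}$, on $Z$ we have

$$k(\eta\tau_2,z)\ge k(\eta\tau_1,z)\exp\Big(\tau_2-\tau_1-\frac{2\,(u(\eta\tau_2)-u(\eta\tau_1))}{q_-\eta}\Big).$$

Integrating over $Z$ and passing to the limit yields $a(\tau_2)-a(\tau_1)\ge q_-(\tau_2-\tau_1)/2$. ∎

*Proof of Theorem 3.1.* By Lemma 2.8, any accumulation point is a local optimizer. Let $\bar u_0$ be its primitive. It suffices to identify $\bar u_0$ on each funnel.

By Lemma 3.4 and Theorem 2.9, $\bar u_0'=\bar q$ on the interval $(z_1,z_2)=\{q_-^2<\bar u_0<q_+^2\}$. Since $\bar u_0(2q_\pm)=q_\pm^2$, this interval lies in the funnel. By (2.5), $q_+^2=\bar u_0(z_2)\le z_2^2/4$, so $z_2=2q_+$. Finally, $\bar u_0=q_-^2$ on $[2q_-,z_1]$. Thus $\bar u_0=u_0^\sharp$. ∎

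## 4. Speed of convergence

**Theorem 4.1 (rate for the optimizers).** *In addition to the assumptions of Theorem 3.1, let $q_d$ be constant near $\pm\infty$ and Lipschitz between finitely many jumps. Then, for every $R>0$ and small $\eta$, all nonlocal optimizers satisfy*

$$\sup_{|z|\le R}\Big|\int_0^z(q_{0,\eta}-q_0^\sharp)\Big|\le C_R\,\eta^{1/4}\log(1/\eta).$$

*Proof.* Put $s=\eta^{1/4}\log(1/\eta)$.

*Step 1: $q^*$ is Lipschitz between the jumps of $q_d$.* Let $q_d$ be $L$-Lipschitz on an open interval. Suppose that a difference quotient of $q^*$, between continuity points $x_1<x_2$ in this interval, exceeds $L$. Choose a line $l$ of slope $L$ with $q^*(x_1)<l(x_1)$ and $l(x_2)<q^*(x_2)$. Choose $x_0\in(x_1,x_2)$ with $q^*(x_0-)\le l(x_0)\le q^*(x_0+)$.

If $q_d(x_0)\ge l(x_0)$, replace $q^*$ by $\max\{q^*,l\}$ on $(x_1,x_0)$. Otherwise replace it by $\min\{q^*,l\}$ on $(x_0,x_2)$. The result lies in $\mathcal R$ and is strictly closer to $q_d$, a contradiction.

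*Step 2: outside the funnels.* Normalize $u(0)=v^*(0)$, and let $w=Sq_{0,\eta}=v'$. By (2.7) and Lemma 2.7, $|v-v^*|\le C\sqrt\varepsilon$ on bounded sets. Let $z=x+2q^*(x\pm)$. By (2.7), the corresponding Lipschitz piece contains a continuity point $x'$ of $w$ with

$$|x'-x|\le\varepsilon^{1/3},\qquad|w(x')-q^*(x')|\le C\varepsilon^{1/3}.$$

By (2.5), $u_0(x'+2w(x'))=v(x')+w(x')^2$ and $u_0^\sharp(z)=v^*(x)+q^*(x\pm)^2$. Hence

$$|u_0(z)-u_0^\sharp(z)|\le C\varepsilon^{1/3}=o(s).\tag{4.1}$$

Now fix one of the finitely many jumps and normalize as in Section 3. This changes $u_0-u_0^\sharp$ by $O(\sqrt\varepsilon)$. Put $\Pi_i=[q_-+is,\,q_+-is]$. For $p\in\Pi_1$, the label $p^2$ is in the range of $u_0$ by (4.1).

*Step 3: a convex approximation.* We have $|u-v^*|\le C\sqrt{\varepsilon|x|}+\bar q\eta$ on bounded sets. So Lemma 3.2 applies with $\ell_1=C_1\varepsilon/s^2$ and $C_1$ large. It shows that

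$$h_{p^2}(x)\le\eta^3e^{-|x|}\quad\text{for }|x|\ge\ell\tag{4.2}$$

holds with $\ell=\ell_1$ for all $p\in\Pi_1$.

Suppose that (4.2) holds for some $p\in\Pi_1$ and $\ell\le\ell_1$. Set

$$e_p=e^{(x-u/p)/\eta},\qquad F_\ell(p)=\int_{-\ell}^\ell e_p\,d\nu,\qquad\kappa=\ell\sqrt\varepsilon/\eta.$$

Then $\ell^2/\eta\le\kappa=o(1)$. Lemma 2.10 gives $h_{p^2}=(1+O(\kappa))e_p$ on $[-\ell,\ell]$.

Let $f=e^{(x-U/p)/(2\eta)}$, so that $ce_p\le f^2\le e_p$ and $W-p=-2p\eta f'/f$. Integration by parts gives

$$4p\eta\int_{-\ell}^\ell(f')^2=\int_{-\ell}^\ell f^2W'+O(\eta^3)\le F_\ell(p)+C\eta^3.$$

Since $f(\ell)^2\le C\eta^3$, Poincaré's inequality yields $\int_{-\ell}^\ell e_p\,dx\le C\kappa F_\ell(p)+C\eta^2$. Near $0$ we have $\sigma\le C\,dx$. So (3.2) gives

$$\hat G(p^2)=j-(1+O(\kappa))F_\ell(p)+O(\eta^2).\tag{4.3}$$

In particular, $F_\ell(p)\le C$ by Theorem 2.9.

*Step 4: improving $\ell$.* Use Step 3 with $\ell=\ell_1$ and $p_*=q_+-s$. By (2.7), $W\ge p_*$ somewhere in $[0,\ell_1]$ if $C_1$ is large. Let $x'\le x''$ be the first points of this interval at which $W\ge q_+-3s$ and $W\ge q_+-2s$, respectively.

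If $x'>0$, then $\nu([x',x''])\ge s$, and $\eta(\log f^2)'\ge s/\bar q$ on $[0,x'']$. Hence

$$ce^{sx'/(\bar q\eta)}\le f(x')^2\le C/s.$$

In every case, therefore, $x'\le C\varepsilon/s$ and $e_{p_*}(x')\le C/s$.

For $p\in\Pi_5$ we have $e_p(x')\le e_{p_*}(x')$. Since $W'\ge-1$, we also have $W\ge p+s$ on $[x',\ell_1]$. On that interval,

$$e_p(x)\le Cs^{-1}e^{-s(x-x')/(\bar q\eta)}.$$

The left side is treated in the same way, with $p_*=q_-+s$. Thus (4.2) holds for all $p\in\Pi_5$ with $\ell_2=C_2\varepsilon/s$. For this length,

$$\kappa=C_2\eta^{1/4}\sqrt{\log(1/\eta)}=o(s).$$

*Step 5: inside the funnel.* By (4.3), $\hat G(p^2)=j-F_{\ell_2}(p)+o(s)$ on $\Pi_5$. The function $j-F_{\ell_2}$ is concave in $1/p$. It is at least $-o(s)$ at the ends of $\Pi_5$, and at least $c$ at the midpoint by Lemma 3.4. Hence $\hat G(p^2)\ge cs>0$ on $\Pi_6$.

By Theorem 2.9, $q_{0,\eta}=\bar q$ on an interval $(z_1,z_2)$ on which $u_0$ rises from $(q_-+6s)^2$ to $(q_+-6s)^2$. By (4.1), this interval lies in the funnel. Since

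$$u_0(z_2)\le v(0)+z_2^2/4\le C\varepsilon+z_2^2/4,$$

we get $z_2=2q_++O(s)$. So $u_0-u_0^\sharp=O(s)$ on $[z_1,z_2]$. Monotonicity and (4.1) give the same bound on the rest of the funnel. ∎

**Remark 4.2 (the selection lies beyond all algebraic orders).** Under the assumptions of Theorem 4.1, every local optimizer is a weak\* limit of controls with cost at most $\min J_\eta+\exp(-c\eta^{-4/5})$.

To see this, let $\tilde u_0$ be its primitive and $D=\eta^{1/5}$. Take $\psi=(\tilde u_0-D-u_0)_+$ in the funnels and $\psi=0$ elsewhere. This is admissible by (4.1), and $u_0+\psi\to\tilde u_0$. By (2.10), $U^\theta\ge U$. So on the support of $\psi$, for bounded $x$,

$$u_0^\theta(z)-u^\theta(x)\le(z-x)^2/4-D/2.$$

Thus (2.6) holds there with $D/2$ in place of $D$. Now (2.4), (2.10) and (2.11) give the claim.

## 5. Examples: oscillations and shocks out of vacuum

We first show that weak\* convergence in Theorem 3.1 cannot be improved to strong convergence. The next theorem applies, for instance, to $q_d=q_-\mathbf 1_{\{x<0\}}+q_+\mathbf 1_{\{x>0\}}$ with $0<q_-<q_+<\bar q$.

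**Theorem 5.1 (failure of strong convergence).** *Under the assumptions of Theorem 3.1, suppose that $0<q_0^\sharp<\bar q$ a.e. on a bounded open interval $\Omega$ whose right end is the left end of a funnel. Then no sequence of nonlocal optimizers with $\eta\to0$ converges in $L^1(\Omega)$. In particular, $|q_{0,\eta}|_{TV(\Omega)}\to\infty$.*

*Proof.* Suppose a sequence converges. Its limit is $q_0^\sharp$ by Theorem 3.1, so $|\Omega\cap\{q_{0,\eta}=\bar q\}|\to0$. Use the notation of Section 3, put $m_0=q_-^2$, and fix a small $\rho>0$. By Theorem 2.9, for small $\eta$, $G$ vanishes on a set $Z_\eta\subset[m_0-\rho,m_0]$ of measure at least $\rho/2$.

Split $G=G_1+G_2$ into the integrals over $x\le\delta$ and $x>\delta$, where $\delta=m_0/(2\bar q)$. For $x>0$, log-concavity of $K$ makes $h_m(x)$ nondecreasing in $m$. Applying (3.4) at a fixed label $m_1\in(q_-^2,q_+^2)$ gives

$$|G_2(m)|\le K(m)e^{-c_0/\eta}\quad\text{for }0<m\le m_1,$$

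with $c_0$ independent of $\rho$.

On $(0,\infty)$, $K$ agrees with an entire function that has nonnegative Taylor coefficients. So $f=G_1/K(m_0)$ extends holomorphically from a neighborhood of $m_0$. By (3.4) at the label $m_0+32\rho$, for small $\eta$,

$$|f|\le e^{C\rho/\eta}\quad\text{on the disc }|m-m_0|\le32\rho,$$

with $C$ independent of $\rho$. Moreover $|f|\le e^{-c_0/\eta}$ on $Z_\eta$, while Lemma 3.4 gives $\liminf f(m_0+\rho)>0$.

On $I=[m_0-\rho,m_0+\rho]$, the Taylor polynomial $f_n$ of degree $n$ differs from $f$ by at most $32^{-n}e^{C\rho/\eta}$. The Remez inequality [2] states that $\sup_I|f_n|\le(4|I|/|Z_\eta|)^n\sup_{Z_\eta}|f_n|$. Hence

$$|f(m_0+\rho)|\le16^ne^{-c_0/\eta}+2^{1-n}e^{C\rho/\eta}.$$

Take $n=\lfloor c_0/(4\eta)\rfloor$. If $\rho$ is small enough, the right side tends to zero, a contradiction. The last claim follows from Helly's theorem. ∎

We now show that the assumption $q_->0$ cannot be dropped. Fix $c_+\in(0,\bar q)$. Let $X$ be the completion of $C_c^\infty([0,\infty))$ in the norm $\|f\|_{W^{1,1}}+\|f'\|_{L^\infty}$. Consider the targets

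$$\mathcal D=\big\{(c_++f)\mathbf 1_{\{x>0\}}:\ f\in X,\ \ 0<c_++f<\bar q\text{ and }f'>-\tfrac12\text{ on }[0,\infty)\big\}.$$

We identify $\mathcal D$ with an open subset of $X$. Each $d\in\mathcal D$ satisfies Assumption 2.2, lies in $\mathcal R$, and has a single jump, which starts from vacuum.

**Theorem 5.2 (no selection at vacuum).** *For all targets in a residual subset of $\mathcal D$ and every choice of nonlocal optimizers, the weak\* accumulation points of $q_{0,\eta}$ as $\eta\to0$ are exactly the local optimizers.*

*Proof.* Let $d\in\mathcal D$ and $Sq_0=d$. We shall find targets arbitrarily close to $d$ for which, at an arbitrarily small $\eta$, the nonlocal optimizer is unique and arbitrarily close to $q_0$. Normalize $u_0(0)=0$ and put $z_+=2d(0+)$.

*Step 1: reduction to regular data.* We may assume the following.

- $d$ is smooth on $[0,\infty)$ and equals $c_+$ near $+\infty$.
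- $q_0$ vanishes on $(-\infty,y_0)$ for some $y_0>0$, and it is continuous and positive on $[y_0,\infty)$.
- $q_0$ is smooth with $q_0'<\frac12$ on a neighborhood of $[z_+,\infty)$.
- $u_0(z)<z^2/4$ on $[y_0,z_+)$.

Indeed, fix a small $\tau>0$. Take a smooth $\tilde d$, constant near $+\infty$, so close to $d$ that $u_0(\tilde z_+)-\tau<\tilde z_+^2/4$. On $[\tilde z_+,\infty)$ define $\tilde q_0(x+2\tilde d(x))=\tilde d(x)$. Then $\tilde q_0'=\tilde d'/(1+2\tilde d')<\frac12$.

Take the primitive with value $\tilde z_+^2/4$ at $\tilde z_+$. Extend it smoothly a short distance to the left, and from there with slope $\bar q$. The extension $l$ lies strictly below $z^2/4$ on $[0,\tilde z_+)$. It exceeds $u_0$ by an arbitrarily small amount at most, because $u_0'\le\bar q$. For $z\le\tilde z_+$ set $\tilde u_0=\max\{0,u_0-\tau,l\}$. This function is close to $u_0$, vanishes near $0$ and equals $l$ near $\tilde z_+$.

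Finally, an $L^1$-small, mass-preserving change of $\tilde q_0$ on a compact subinterval of $(0,\tilde z_+)$ gives continuity and positivity, and it keeps the strict inequality. By (2.5), $S\tilde q_0=\tilde d$.

*Step 2: convergence ahead of the last vehicle.* Let $x_0=\xi(y_0)$. By (2.2),

$$x_0\to\min_{z\ge y_0}\big(z-2\sqrt{u_0(z)}\big)=0.$$

We claim that $W(x_0+\cdot)\to d$ in $C^1([0,\infty))$. By (2.3), $W=c_+$ beyond a fixed point, so only bounded $x\ge x_0$ matter.

For such $x$, (2.2) shows that $y(x)$ is $C^1$, with $y'=q/q_0(y)\le C$. Put $M=u_0(z)-u(x)$ and $\beta=\eta B'/B$. Differentiating $\int k\,(q_0-W)\,dz=0$ gives

$$W'(x)=-\frac{q(x)}\eta\operatorname{Cov}\big(q_0,\beta(M)\big)+O\big(k(x,y(x))\big),\tag{5.1}$$

where the covariance is taken under $k(x,z)\,dz$. Here $0\le\beta\le1/\eta$, and $\beta(M)=M^{-1/2}+O(\eta)$ for $M\ge c$.

Let $x'\ge0$ solve $v(x')=u(x)$, and put $p=d(x')$. Lemma 2.7 gives $x'-x\to0$. By (2.5) and Step 1, the phase $2\sqrt M-z$ has a unique maximum on $\{z\ge y_0,\ M\ge0\}$, at $z_*=x'+2p$. At that point $M=p^2$, $q_0=p$, and the second derivative of the phase is $-(1-2q_0'(z_*))/(2p)<0$.

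Laplace's method, with $I_0(r)=e^r(2\pi r)^{-1/2}(1+O(1/r))$, now applies uniformly in $x$. The last term in (5.1) is exponentially small. The variable $(z-z_*)/\sqrt\eta$ is asymptotically centered Gaussian with variance $2p/(1-2q_0'(z_*))$, with convergence of all moments. Therefore

$$W=p+o(1),\qquad\frac1\eta\operatorname{Cov}\big(q_0,\beta(M)\big)=-\frac{q_0'(z_*)}{p\,(1-2q_0'(z_*))}+o(1)=-\frac{d'(x')}p+o(1).$$

So $W'$ is bounded, $q=W-\eta W'=p+o(1)$, and $W'=d'(x')+o(1)$. This proves the claim.

*Step 3: a target for which $q_0$ is the unique optimizer.* For $x\le x_0$ we have $W(x)=W(x_0)e^{(x-x_0)/\eta}$. For $x_1=x_0-t\eta$, define

$$d_\eta(x)=\begin{cases}0,&x<x_1,\\ W(x_0)+W'(x_0+)(x-x_0),&x_1<x<x_0,\\ W(x),&x>x_0.\end{cases}$$

Choose $t\in(0,1)$ such that $\int(W-d_\eta)e^{(x-x_0)/\eta}dx=0$. This is possible because the integral equals $\eta W(x_0)\big(e^{-t}-\frac12+O(\eta)\big)$. For small $\eta$, the difference $W-d_\eta$ is positive on $(-\infty,x_1)$ and negative on $(x_1,x_0)$.

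Let $\tilde W$ come from any other control. By (2.1), $\zeta=e^{-x/\eta}(\tilde W-W)$ is nonincreasing on $(-\infty,x_0)$. Hence

$$\int(W-d_\eta)(\tilde W-W)=\int_{-\infty}^{x_0}(W-d_\eta)\,e^{x/\eta}\big(\zeta-\zeta(x_1)\big)\ge0.$$

It follows that $\|\tilde W-d_\eta\|_{L^2}^2\ge\|W-d_\eta\|_{L^2}^2+\|\tilde W-W\|_{L^2}^2$. By the injectivity in Theorem 2.5, $q_0$ is the unique optimizer for $d_\eta$. Step 2 shows that $d_\eta(x_1+\cdot)\to d$ in $\mathcal D$. The corresponding unique optimizers $q_0(x_1+\cdot)$ converge to $q_0$.

*Step 4: Baire's argument.* Let $O$ range over a countable base of $\mathcal Q$. Let $\mathcal A_{O,n}$ be the set of $d\in\mathcal D$ such that, for some $\eta<1/n$, all nonlocal optimizers lie in $O$. This set is open, because $\mathcal Q$ is compact, $J_\eta$ is lower semicontinuous, and $\sqrt{2J_\eta}$ is $1$-Lipschitz in the target.

By Steps 1–3, if $d$ has a local optimizer in $O$, then $d\in\overline{\mathcal A_{O,n}}$ for every $n$. The countably many boundaries $\partial\mathcal A_{O,n}$ are nowhere dense. If $d$ lies outside their union, it therefore belongs to $\mathcal A_{O,n}$ for every $n$ and every $O$ containing a local optimizer. So every local optimizer is an accumulation point. The converse is part of Lemma 2.8. ∎

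## 6. Open problems

The main open question is whether Theorem 3.1 holds for other monotone kernels and concave fluxes. After Section 2, the proof mostly uses log-concavity and the Oleĭnik estimate. Without an explicit formula, however, one needs a substitute for Theorem 2.9 that controls exponentially small sensitivities with relative accuracy.

The best exponent in Theorem 4.1 is not determined here. The value $1/4$ arises because (2.7) must confine the layer to a length below $\sqrt\eta$.

Finally, in the setting of Theorem 5.1, any fixed $TV$ bound eventually excludes all box-constrained optimizers. Which datum is selected under the $TV$ constraints of [10, 14], or when the objective tracks $q$ instead of $W$, is therefore a separate question.

## References

1. Adimurthi, S. S. Ghoshal, G. D. Veerappa Gowda, *Optimal controllability for scalar conservation laws with convex flux*, J. Hyperbolic Differ. Equ. 11 (2014).
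2. P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, Section 5.1.
3. A. Bressan, W. Shen, *On traffic flow with nonlocal flux: a relaxation representation*, Arch. Ration. Mech. Anal. 237 (2020).
4. G. M. Coclite, M. Colombo, G. Crippa, N. De Nitti, A. Keimer, E. Marconi, L. Pflug, L. V. Spinolo, *Oleĭnik-type estimates for nonlocal conservation laws and applications to the nonlocal-to-local limit*, J. Hyperbolic Differ. Equ. 21 (2024); arXiv:2304.01309.
5. G. M. Coclite, J.-M. Coron, N. De Nitti, A. Keimer, L. Pflug, *A general result on the approximation of local conservation laws by nonlocal conservation laws: the singular limit problem for exponential kernels*, Ann. Inst. H. Poincaré C 40 (2023).
6. G. M. Coclite, N. De Nitti, K. Huang, *Singular limit for a class of nonlocal conservation laws via compensated compactness*, arXiv:2511.15631.
7. M. Colombo, G. Crippa, E. Marconi, L. V. Spinolo, *Nonlocal traffic models with general kernels: singular limit, entropy admissibility, and convergence rate*, Arch. Ration. Mech. Anal. 247 (2023).
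8. R. M. Colombo, V. Perrollaz, *Initial data identification in conservation laws and Hamilton–Jacobi equations*, J. Math. Pures Appl. 138 (2020).
9. L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010, Sections 3.3–3.4.
10. J. Friedrich, M. Herty, C. Nocita, *Control of conservation laws in the nonlocal-to-local limit*, arXiv:2510.00677.
11. E. Hopf, *The partial differential equation $u_t+uu_x=\mu u_{xx}$*, Comm. Pure Appl. Math. 3 (1950).
12. A. Keimer, L. Pflug, *Existence, uniqueness and regularity results on nonlocal balance laws*, J. Differential Equations 263 (2017).
13. A. Keimer, L. Pflug, *Nonlocal approximation principle for entropy solutions of scalar conservation laws*, arXiv:2605.00635.
14. A. Keimer, L. Pflug, J. Rodestock, *Optimal control problems with nonlocal conservation laws: existence of optimizers and singular limits in approximations of local conservation laws*, arXiv:2512.17870.
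15. T. Liard, E. Zuazua, *Initial data identification for the one-dimensional Burgers equation*, IEEE Trans. Automat. Control 67 (2022).
16. B. G. Lindsay, *The geometry of mixture likelihoods: a general theory*, Ann. Statist. 11 (1983).
17. H. C. Thomas, *Heterogeneous ion exchange in a flowing system*, J. Amer. Chem. Soc. 66 (1944).
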